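# Globally Optimal PAC-Bayesian Training of Deep ReLU Networks with Convex Losses: A Quadratic Width Threshold and Training-Free Error Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep PAC-Bayesian learning trains a diagonal Gaussian distribution over network weights by minimizing its expected loss plus its KL divergence from a prior. This objective is non-convex, and the existing tangent kernel analysis replaces it with a simpler one. We analyze the objective itself, with all means and variances trained.

We consider fully connected networks of fixed depth with ReLU or smooth Lipschitz activations, unit-norm inputs, and convex losses such as the hinge, logistic and squared losses. The prior is centered at the initialization, and its scales and the KL weight are fixed. If the width exceeds $n^2$ by a polylogarithmic factor, where $n$ is the sample size, then with high probability the objective has a unique global minimizer and gradient descent converges to it linearly. No separation or eigenvalue condition is imposed on the data.

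The exponent two is optimal in the worst case. On an explicit data set, at all widths from polylogarithmic to nearly $n^2$, gradient descent on a randomly initialized ReLU network ends with a vacuous certificate although a nearly perfect one exists. Above the threshold, a convex program at initialization determines the optimal objective value up to a vanishing error. For the squared loss and i.i.d. binary data, a KL-free formula also estimates the test error of the optimal posterior.

## 1 Introduction

A PAC-Bayes bound can serve as a training objective. Minimizing it over Gaussian weight distributions yields a probabilistic neural network (PNN) together with a certificate for its error (Dziugaite & Roy, 2017; Pérez-Ortiz et al., 2021). Mean-field variational inference solves the same optimization problem (Blundell et al., 2015). The certificate is valid wherever training stops, but validity does not tell us whether a much better posterior was missed.

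Anonymous (n.d.) approached this problem through the probabilistic neural tangent kernel (PNTK). That analysis replaces the expected loss by the loss of the expected output, which is only a lower bound for the quantity in the certificate. It also freezes the variances once the KL term is present. Its convergence theorem needs a smooth activation and width of order $n^4/\lambda_0^4$, where $\lambda_0$ is a least kernel eigenvalue. Two questions therefore remain for the actual objective:

**Q1:** At what width does gradient descent find the best diagonal Gaussian posterior?

**Q2:** What are the certificate and the true test error of that posterior?

Ordinary overparameterization arguments do not answer Q1. They recognize a global minimum by its zero loss. Here the optimal value is positive, so the limit of training must be compared with every other posterior, including those that spend their KL budget on a few large neurons. Such posteriors determine the threshold.

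Our contributions, under the assumptions of Section 3, are as follows:

- At width $n^2\,\mathrm{polylog}$, gradient descent reaches the exact global minimizer. The result covers ReLU networks and trained variances. It extends to priors learned by the same method on part of the data, if they have moderate loss on the rest.
- Below $n^2/\mathrm{polylog}$, gradient descent can return objective value nearly one when the optimum is nearly zero. This needs no complexity assumption and occurs in input dimension three.
- Above the threshold, the PNTK gives a training-free formula for the optimal certificate. For the squared loss it also gives an estimate of the classification error whose accuracy does not depend on the data distribution.

## 2 Related Work

**PAC-Bayesian and variational learning.** Gaussian variational objectives are convex for log-concave targets (Challis & Barber, 2013), and Domke et al. (2023) give convergence rates in that setting. These results do not apply here, since the negative log-posterior of a ReLU network generally has concave kinks. Clerico et al. (2023) and Descours et al. (2023) study wide limits of shallow stochastic networks. Coker et al. (2022) show that, for zero-mean priors and odd activations, the optimal mean-field prediction approaches the prior. Their bounds need width much larger than $n^L$ for $L$ weight layers, and they do not analyze training.

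**Wide networks and exact posteriors.** Tangent kernel theory begins with Jacot et al. (2018) and Du et al. (2019). Tsipory et al. (2026) treat regularized Langevin dynamics with smooth activations. Tiwary et al. (2026) show that width improves the Poincaré constant of the exact posterior. McDonald & Barron (2024) sample the posterior of a shallow network with an $\ell_1$-constrained prior under a quadratic overparameterization condition. None of these results concerns minimization over a Gaussian family.

**Techniques.** Liu et al. (2020) observed that small backpropagated coordinates make a smooth network nearly linear. We prove an averaged version that allows kinks. To keep these coordinates small during training, we adapt the leave-one-out trajectories of Ma et al. (2020), removing neurons in place of observations. Our lower bound combines the absence of initial alignment (Abbe et al., 2022) with the advantage of a few large neurons under norm regularization (Wei et al., 2019).

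## 3 Preliminary

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the operator norm. The width is $m\ge3$. Constants $C,c>0$ may change between lines and depend only on the quantities $L,\phi,H,\tau,\sigma$ defined below.

The relation $A\lesssim B$ means $A\le C(\log m)^C B$. A quantity is *negligible*, written $\mathsf n$, if it is at most $Ce^{-c\log^2m}$. An event has *overwhelming probability* if its complement has negligible probability.

### 3.1 Deep probabilistic neural network

Fix a depth $L\ge2$. For $x\in\mathbb R^d$ and weights $\theta=(W_1,\dots,W_L)$, set
$$h_0=x,\qquad z_l=c_lW_lh_{l-1},\qquad h_l=\phi(z_l)\in\mathbb R^m\ \ (l<L),\qquad f(x;\theta)=z_L\in\mathbb R,$$
where $c_1=1$ and $c_l=m^{-1/2}$ for $l\ge2$.

Fix $\tau\ge0$ and $\sigma>0$, and draw a standard Gaussian initialization $\theta^{\rm init}$. For $u=(a,s-\mathbf 1)$ with $s>0$, let $Q_u$ be the law, given $\theta^{\rm init}$, of
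$$\theta_u=\tau\theta^{\rm init}+\sigma(a+s\odot\xi),\qquad \xi\sim\mathcal N(0,I).$$
The prior is $P=Q_0$, and every nondegenerate diagonal Gaussian is some $Q_u$. The divergence
$$\mathrm{KL}(u)=\mathrm{KL}(Q_u\|P)=\tfrac12|a|^2+\sum_j\left(\tfrac12s_j^2-\tfrac12-\log s_j\right)$$
is 1-strongly convex in $u$. Its Hessian is at most $5I$ where $s\ge1/2$.

### 3.2 PAC-Bayes bound

For binary labels, let $\mathrm{Err}(Q)$ be the probability that $yf(x;\theta)\le0$ when $(x,y)\sim\mathcal D$ and $\theta\sim Q$. Let $\mathrm{Err}_S(Q)$ be its empirical version.

**Theorem 3.1 (Catoni, 2007).** *Fix $\lambda>0$ and a prior $P$ independent of the sample $S\sim\mathcal D^n$. With probability at least $1-\delta$, every $Q$ satisfies*
$$\mathrm{Err}(Q)\le\mathcal B\Big(\mathrm{Err}_S(Q)+\frac\lambda n\mathrm{KL}(Q\|P)\Big),\qquad \mathcal B(t)=\frac{1-\delta^{1/n}e^{-t/\lambda}}{1-e^{-1/\lambda}}.$$

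### 3.3 Deep PAC-Bayesian learning

Let $\ell_i$ be the loss on example $i$, and put $N=n/\lambda$. The objective and its rescaling are$$\mathcal L(u)=\frac1n\sum_{i=1}^n\mathbb E\,\ell_i\big(f(x_i;\theta_u)\big)+\frac\lambda n\mathrm{KL}(u),\qquad J=N\mathcal L .$$
When the losses dominate the zero-one loss, $\mathcal B(\mathcal L(u))$ is a valid certificate. Gradient descent is the iteration
$$u_0=0,\qquad u_{t+1}=u_t-\eta\nabla J(u_t).$$

Call a function *$H$-regular* if its distributional second derivative is a measure with total variation at most $H$ on every closed unit interval. First derivatives are taken from the right.

**Assumption 3.2.** The inputs are unit vectors, and $\lambda\le n\le m$. The activation is $H$-Lipschitz, $H$-regular and not identically zero. Each $\ell_i$ is nonnegative, convex and $H$-regular, with $\ell_i(0)\le H$.

This includes ReLU, leaky ReLU, GELU and tanh, and the hinge, logistic and squared losses with bounded labels. Inputs may repeat with conflicting labels.

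## 4 Main Theoretical Results

### 4.1 Optimization analysis

**Theorem 4.1 (Global convergence).** *There is a constant $C_0$ with the following property. Suppose that Assumption 3.2 holds and that*
$$m\ge C_0N^2\log^{C_0}m,\qquad \frac1m\le\eta\le\frac1{C_0N\log^{C_0}m}.\tag{1}$$
*Then, with overwhelming probability over the initialization:*

1. *The objective has a unique global minimizer $u^*$ among all diagonal Gaussians, and $|u^*|_\infty\lesssim N/\sqrt m$.*
2. *For all $t$, we have $|u_t-u^*|\le\sqrt m\,(1-\eta/2)^t$.*
3. *If every gradient is computed with an error of norm at most $\varepsilon\le1/100$, the resulting iterates stay within $2\varepsilon$ of $u_t$.*

The usual reparameterization gradient is unbiased and has second moment polynomial in $m$ and $d$. Part 3 therefore covers Monte Carlo training with polynomial batch sizes.

Anonymous (n.d.) lists data-dependent priors as an open direction. The theorem extends to priors trained by the same method.

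**Corollary 4.2 (Learned priors).** *Assume the hypotheses of Theorem 4.1, with $C_0$ enlarged. Split the sample into $S_1$ and $S_2$, and let $\tilde u$ be the iterate after a fixed number of steps, at most $m^2$, on $S_1$. Put*
$$\tilde J(u)=\frac1\lambda\sum_{i\in S_2}\mathbb E\,\ell_i(f(x_i;\theta_u))+\mathrm{KL}(Q_u\|Q_{\tilde u}).$$
*With overwhelming probability, if $\tilde J(\tilde u)\le N\log m$, then Theorem 4.1 holds for $\tilde J$ and gradient descent started at $\tilde u$.*

### 4.2 Training below the quadratic width

**Theorem 4.3 (The exponent two is optimal).** *Let $\phi$ be ReLU, $\tau>0$ and $\lambda=1$, and let $n$ be a sufficiently large power of two. There are $n$ unit vectors in $\mathbb R^3$ with labels $y_i=\pm1$ for which the following holds under the hinge losses $\ell_i(t)=(1-y_it/\log^2n)_+$. For each $m\ge\log^Cn$, with probability at least $1-Ce^{-c\log^2n}$:*

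1. *For every $0<\eta\le1/6$, gradient descent converges to a strict local minimum with $\mathcal L\ge1-1/n$.*
2. *If $m\le n^2$, then $\inf_u\mathcal L(u)\le\sqrt m\,(\log n)^C/n$.*

Once (1) holds, Theorem 4.1 says that the local minimum in part 1 is global. On this data set, the optimal value thus rises from nearly zero to nearly one as the width crosses $n^2$, up to logarithmic factors. Extra width makes gradient descent optimal here by making the good posteriors too expensive.

### 4.3 Generalization analysis

Let $\bar f(x)=\mathbb E f(x;\theta_0)$ be the prior mean output.

**Definition 4.4 (PNTK).** Let $\psi(x)=(\psi^a(x),\psi^s(x))$ be the gradient of $u\mapsto\mathbb Ef(x;\theta_u)$ at $u=0$. Define
$$\Theta_{ij}=\langle\psi^a(x_i),\psi^a(x_j)\rangle+\tfrac12\langle\psi^s(x_i),\psi^s(x_j)\rangle .$$

The two inner products are the mean and variance kernels of Anonymous (n.d.), in our coordinates. The factor $1/2$ comes from the curvature of the KL term.

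**Theorem 4.5 (The optimal certificate).** *Put $\bar\ell_i(t)=\mathbb E\,\ell_i(f(x_i;\theta_0)+t)$ and*
$$\mathcal P=\min_{\alpha\in\mathbb R^n}\Big\{\frac1n\sum_i\bar\ell_i\big((\Theta\alpha)_i\big)+\frac\lambda{2n}\alpha^\top\Theta\alpha\Big\}.$$
*Under the hypotheses of Theorem 4.1, with overwhelming probability,*
$$|\mathcal L(u^*)-\mathcal P|\lesssim(N^2/m)^{1/4}.$$

The program is convex and involves only the prior. Over a fixed finite grid of hyperparameters satisfying the hypotheses, minimizing $\mathcal P$ therefore minimizes the trained objective, up to twice the largest of these errors.

Anonymous (n.d.) also states a KL-free bound, derived from a $\mathcal C$-bound of Laviolette et al. (2011). That $\mathcal C$-bound assumes a quasi-uniform posterior, a property not established for the trained network. The next theorem gives a KL-free statement by another route.

For the squared loss, put $r_i=y_i-\bar f(x_i)$ and $G=(\Theta+\lambda I)^{-1}$. Define
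$$\mathsf p(x,y;t)=\Pr\big(y(f(x;\theta_0)+t)\le0\big),\qquad \widehat{\mathrm{Err}}=\frac1n\sum_i\mathsf p\Big(x_i,y_i;\,r_i-\frac{(Gr)_i}{G_{ii}}\Big).$$

**Theorem 4.6 (The test error).** *Let $\mathcal D$ be any distribution on unit vectors and labels $\pm1$. Let $S\sim\mathcal D^n$ be independent of the initialization, and take $\ell_i(t)=\frac12(y_i-t)^2$. Fix $\lambda$, on which the constants may now depend. Under the hypotheses of Theorem 4.1,*
$$\mathbb E_{S,\theta^{\rm init}}\big|\mathrm{Err}(Q_{u^*})-\widehat{\mathrm{Err}}\big|\lesssim n^{-1/2}+(n^2/m)^{1/8}.$$
*On the negligible event where Theorem 4.1 fails, $u^*$ may be defined arbitrarily.*

## 5 Proof Sketch

Call a posterior diffuse if no single neuron has a large activation or a large backpropagated signal. The proof of Theorem 4.1 has three steps.

**Step 1.** Gaussian noise makes the objective smooth, and it transfers rare-event bounds between nearby posteriors.

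**Step 2.** At a diffuse posterior, the objective lies above its tangent plane throughout the relevant sublevel set. The data term loses curvature of order $N/\sqrt m$, up to logarithms, while the KL term supplies curvature one. A diffuse stationary point is therefore a global minimum.

**Step 3.** Training remains diffuse. For each neuron, we compare training with a second run from which that neuron is removed. The second run is independent of the neuron's weights, and the two runs stay close.

For Theorem 4.3, high-frequency labels are almost invisible through Gaussian noise, so the prior is nearly a local minimum. A few neurons with weights of order $m^{1/4}$ nevertheless fit them at a KL cost of order $\sqrt m$. Full proofs are in the appendices.

## 6 Conclusion and Discussion

For fixed depth and convex losses, $n^2$ is the worst-case width, up to logarithmic factors, at which gradient descent solves deep PAC-Bayesian learning globally. Above it, a kernel computed at initialization describes the optimal value.

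Our constants deteriorate with depth and as the prior variance tends to zero. The results do not cover non-convex losses or priors obtained by arbitrary pretraining. The lower bound concerns gradient descent on a constructed data set, so smaller widths may suffice for particular distributions.

## References

E. Abbe, E. Cornacchia, J. Hązła, and C. Marquis. An initial alignment between neural network and target is needed for gradient descent to learn. *ICML*, 2022.

Anonymous. Analyzing deep PAC-Bayesian learning with neural tangent kernel: Convergence, analytic generalization bound, and efficient hyperparameter selection. Manuscript, n.d.

C. Blundell, J. Cornebise, K. Kavukcuoglu, and D. Wierstra. Weight uncertainty in neural networks. *ICML*, 2015.

O. Catoni. PAC-Bayesian supervised classification. arXiv:0712.0248, 2007.

E. Challis and D. Barber. Gaussian Kullback-Leibler approximate inference. *JMLR*, 2013.

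Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

E. Clerico, G. Deligiannidis, and A. Doucet. Wide stochastic networks: Gaussian limit and PAC-Bayesian training. *ALT*, 2023.

B. Coker, W. Bruinsma, D. Burt, W. Pan, and F. Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. *AISTATS*, 2022.

A. Descours, T. Huix, A. Guillin, M. Michel, É. Moulines, and B. Nectoux. Law of large numbers for Bayesian two-layer neural network trained with variational inference. *COLT*, 2023.

J. Domke, R. Gower, and G. Garrigos. Provable convergence guarantees for black-box variational inference. *NeurIPS*, 2023.

S. Du, J. Lee, H. Li, L. Wang, and X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.

G. K. Dziugaite and D. M. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.

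A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

F. Laviolette, M. Marchand, and J.-F. Roy. From PAC-Bayes bounds to quadratic programs for majority votes. *ICML*, 2011.

C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*, 2020.

C. Ma, K. Wang, Y. Chi, and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 2020.

C. McDonald and A. R. Barron. Rapid Bayesian computation and estimation for neural networks via log-concave coupling. arXiv:2411.17667, 2024.

M. Pérez-Ortiz, O. Rivasplata, J. Shawe-Taylor, and C. Szepesvári. Tighter risk certificates for neural networks. *JMLR*, 2021.

W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 1978.

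A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.

N. Tiwary, M. Jhajharia, and A. Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578, 2026.

M. Tsipory, O. Gaash, I. Harel, N. Srebro, and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.

C. Wei, J. Lee, Q. Liu, and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

## A Proof of Theorem 4.1

Put $\Lambda=\log m$ and $\omega^2=\tau^2+\sigma^2$, and define the convex set
$$\mathcal R=\{u:\ |u|\le m^{1/3},\ |s-\mathbf 1|_\infty\le1/2\}.$$
Expectations are over $\xi$ unless called *joint*, in which case they also include $\theta^{\rm init}$. By Markov's inequality, an event of negligible joint probability has negligible conditional probability outside a negligible set of initializations.

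For one input, define
$$D_l=\mathrm{diag}\,\phi'(z_l),\qquad b_L=1,\qquad g_l=c_{l+1}W_{l+1}^\top b_{l+1},\qquad b_l=D_lg_l .$$
Let $\nabla f$ have blocks $c_lb_lh_{l-1}^\top$. The chain rule for a locally Lipschitz outer function of one variable holds almost everywhere. Hence, in a direction $e=(\dot a,\dot s)$,
$$\partial_e\,\mathbb E\ell(f(\theta_u))=\mathbb E[\ell'(f)\langle\nabla f,v\rangle],\qquad v=\sigma(\dot a+\dot s\odot\xi).$$
Gaussian concentration gives $|v|\le C\Lambda|e|$ with overwhelming probability. Finally, put
$$\mu_i(u)=1+\mathbb E\ell_i(f(x_i;\theta_u)),\qquad M(u)=\lambda^{-1}\sum_i\mu_i(u)\le N+J(u).$$

### A.1 Step 1. Norm bounds and Gaussian smoothing

**Lemma A.1.** *Outside a negligible set of initializations, the following hold for every training input.*

1. *For each $u$ with $|u|\le m^{1/3}$, with overwhelming probability, $\|W_l\|\le C\sqrt m$ for $l\ge2$, $c\le|h_l|/\sqrt m\le C$ for $1\le l<L$, and $|b_l|+|\nabla f|\le C$.*
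2. *For $u\in\mathcal R$ and $2\le p\le m$, we have $\|\,|\nabla f|\,\|_{L^p}\le C$ and $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p$. In particular, $|f-\mathbb Ef|\le C\Lambda$ with overwhelming probability.*
3. *We have $|\bar f(x_i)|\le C\Lambda$, and consequently $J(0)\lesssim N$.*

**Lemma A.2.** *Let $u,u'\in\mathcal R$, let $|e|=1$, and let $k\in\{1,2,3\}$.*

1. *If $|u-u'|\le1/10$, then $\|dQ_{u'}/dQ_u\|_{L^2(Q_u)}\le C$. Thus $Q_{u'}(E)\le C\sqrt{Q_u(E)}$ for every event $E$.*
2. *For every $F$ of polynomial growth, $|\partial_e^k\mathbb EF(\theta_u)|\le C\sqrt{\mathrm{Var}\,F(\theta_u)}$.*
3. *On the event of Lemma A.1, $|\partial_e^k\mu_i(u)|\le C\mu_i(u)$, and*
$$|\ell_i'(t)|\le C\mu_i(u)\big(1+|t-\mathbb Ef(x_i;\theta_u)|\big).\tag{2}$$

*Proof of Lemma A.1.* Under the joint law, the entries of $\theta_0$ are i.i.d. $\mathcal N(0,\omega^2)$. The operator norm bounds are standard. Given the preceding layer, $|h_l|^2/m$ is an average of i.i.d. subexponential variables. Their mean lies in $[c,C]$ when $c_l|h_{l-1}|$ is bounded above and below. Bernstein's inequality and induction give part 1 at $u=0$. The output is conditionally Gaussian, so $|f(\theta_0)|\le C\Lambda$ with overwhelming probability.

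For general $u$, we have $|\theta_u-\theta_0|\le C\Lambda m^{1/3}$ with overwhelming probability. This changes each $\|W_l\|$ and $|h_l|$ by $o(\sqrt m)$, proving part 1.

We may also require $\|W_l^{\rm init}\|\le3\sqrt m$ for $l\ge2$ and $|W_1^{\rm init}x_i|\le2\sqrt m$. Then, for $u\in\mathcal R$, both $\|W_l\|$ and $|W_1x_i|$ have $L^p$ norm at most $C\sqrt m$. The factors in
$$|\nabla f|\le C\Big(1+\frac{|W_1x_i|}{\sqrt m}\Big)\prod_{l\ge2}\Big(1+\frac{\|W_l\|}{\sqrt m}\Big)$$
are independent, which bounds the gradient. The Gaussian inequality $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\,|\nabla_\xi F|\,\|_{L^p}$ completes part 2. Part 3 follows from these bounds and $\ell_i(t)\le C(1+t^2)$. ∎

*Proof of Lemma A.2.* In one coordinate, put $\rho=s'/s\in[0.8,1.2]$. The second moment of the density ratio is
$$\big(1-(\rho^2-1)^2\big)^{-1/2}\exp\frac{(a'-a)^2}{s^2(2-\rho^2)}.$$
The product over coordinates is at most $e^{C|u-u'|^2}$, proving part 1.

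The first directional derivative of the log-density is $\sum_j(\dot a_j\xi_j+\dot s_j(\xi_j^2-1))/s_j$. The second and third are bounded by $C\sum_j(\dot a_j^2+\dot s_j^2)(1+\xi_j^2)$. All have bounded moments of each fixed order. The $k$th derivative of the density, divided by the density, therefore has mean zero and bounded $L^2$ norm. Cauchy–Schwarz gives part 2.

Moving one unit downhill and using $\ell_i\ge0$ gives $|\ell_i'|\le\ell_i+H$. Also $|\ell_i'(t)-\ell_i'(f)|\le H(1+|t-f|)$. Averaging over $f$ proves (2). The Gaussian Poincaré inequality now gives $\mathrm{Var}\,\ell_i(f)\le C\mu_i^2$, and part 2 completes the proof. ∎

All variables below have fixed-order moments bounded by powers of $m$. Discarding an event of negligible probability therefore changes their expectations by a negligible amount.

### A.2 Step 2. The landscape at a diffuse posterior

Call $u\in\mathcal R$ *diffuse* if, with overwhelming probability under $Q_u$, every training input and every hidden neuron $(l,r)$ satisfy
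$$|h_{l,r}|+\sqrt m\,|g_{l,r}|\le C_1\Lambda.\tag{3}$$
The constants in this definition will be fixed by Lemmas A.5 and A.2.

To *remove* a neuron is to set its outgoing weights to zero. Write $\Pi$ for this projection, and $J^\circ$ for the objective with $f(\theta)$ replaced by $f(\Pi\theta)$.

**Lemma A.3.** *Let $u$ be diffuse and put $\theta=\theta_u$. Consider either*

- *(i) $\theta'=\theta_{u'}$, using the same $\xi$, with $|u'|\le m^{1/3}$ and $\epsilon=|u'-u|$; or*
- *(ii) $\theta'=\Pi\theta$, with $\epsilon=1$.*

*Primes on network quantities denote evaluation at $\theta'$. For every training input and every $|e|\le1$,*
$$\mathbb E|f'-f-\langle\nabla f,\theta'-\theta\rangle|\lesssim\epsilon^2/\sqrt m+\mathsf n,\tag{4}$$
$$\mathbb E|\langle\nabla f'-\nabla f,v\rangle|\lesssim\epsilon/\sqrt m+\mathsf n.\tag{5}$$
*In case (ii), also $\mathbb E|\ell_i'(f')-\ell_i'(f)|\lesssim1/\sqrt m$.*

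**Lemma A.4.** *Assume (1). Let $u$ be diffuse with $M(u)\lesssim N$, and suppose that the ball of radius $1/10$ about $u$ lies in $\mathcal R$. Then, for every $|u'|\le m^{1/3}$,*
$$J(u')\ge J(u)+\langle\nabla J(u),u'-u\rangle+\tfrac38|u'-u|^2-\mathsf n.\tag{6}$$
*Moreover, for every removed neuron,*
$$\nabla^2J(u)\succeq\tfrac12I,\qquad |\nabla J(u)|+\|\nabla^2J(u)\|\lesssim N,\qquad |\nabla J(u)-\nabla J^\circ(u)|\lesssim N/\sqrt m.\tag{7}$$

*Proof of Lemma A.3.* Put $\Delta_l=W_l'-W_l$, $\delta z_l=z_l'-z_l$ and $\delta h_l=h_l'-h_l$. With overwhelming probability, $\|W_l'\|\le C\sqrt m$ for $l\ge2$, and
$$c_l|\Delta_lh_{l-1}|+|\Delta_l^\top b_l|\lesssim\epsilon.\tag{8}$$
In case (i), this follows from $|\theta'-\theta|\le C\Lambda\epsilon$. In case (ii), let the removed neuron $(k,r)$ have outgoing column $w$. Only $l=k+1$ contributes, and the left side is $|w||h_{k,r}|/\sqrt m+\sqrt m|g_{k,r}|$, which is controlled by (3).

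The recursion $\delta z_l=c_l(\Delta_lh_{l-1}+W_l'\delta h_{l-1})$ gives $|\delta z_l|\lesssim\epsilon$. Let $v_l$ be the blocks of $v$, and define
$$\dot h_0=0,\qquad \dot z_l=c_l(v_lh_{l-1}'+W_l'\dot h_{l-1}),\qquad \dot h_l=D_l'\dot z_l .$$
Then $|\dot z_l|\lesssim1$ and $\dot z_L=\langle\nabla f',v\rangle$. Telescoping $\langle b_l,\delta z_l\rangle$ and $\langle b_l,\dot z_l\rangle$ over the layers yields
$$f'-f-\langle\nabla f,\theta'-\theta\rangle=\sum_{l\ge2}c_lb_l^\top\Delta_l\delta h_{l-1}+\sum_{l<L}\langle g_l,\delta h_l-D_l\delta z_l\rangle,$$
$$\langle\nabla f'-\nabla f,v\rangle=\sum_{l\ge2}c_lb_l^\top(v_l\delta h_{l-1}+\Delta_l\dot h_{l-1})+\sum_{l<L}\langle g_l,(D_l'-D_l)\dot z_l\rangle .$$
By (8), the first sum in each identity has the required size.

Let $\nu$ be the total variation measure of $\phi''$. By (3), each term of the second sums is at most
$$C\Lambda m^{-1/2}\sum_p\nu\big([z_{l,p},z_{l,p}']\big)|Y_p|,\tag{9}$$
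where $Y=\delta z_l$ or $Y=\dot z_l$, and endpoints may occur in either order.

Condition on the noise in layers below $l$. The variables $z_{l,p}$, $\delta z_{l,p}$ and $Y_p$ are then Gaussian. Outside a negligible event, $z_{l,p}$ has conditional variance at least $c$, because $s\ge1/2$ and $c_l|h_{l-1}|\ge c$. Regularity implies that the convolution of $\nu$ with such a Gaussian density is bounded by $C$. Thus, for every $t>0$,
$$\mathbb E\big[\nu([z_{l,p}-t,z_{l,p}+t])\mid\text{lower layers}\big]\le Ct.\tag{10}$$

Let $d_p$ and $q_p$ be the conditional root mean squares of $\delta z_{l,p}$ and $Y_p$. With overwhelming probability, $|\delta z_{l,p}|\le2\Lambda d_p$ and $|Y_p|\le2\Lambda q_p$ for all $p$. By (10) and Cauchy–Schwarz, the sum in (9) has expectation at most
$$C\Lambda^2\,\mathbb E\sum_pd_pq_p+\mathsf n\le C\Lambda^2\big(\mathbb E|\delta z_l|^2\,\mathbb E|Y|^2\big)^{1/2}+\mathsf n .$$
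This proves (4) and (5).

In case (ii), $\langle\nabla f,\theta'-\theta\rangle=-g_{k,r}h_{k,r}$, so (3) and (4) give $\mathbb E|f'-f|\lesssim m^{-1/2}$. Apply (10) to the output layer with $\nu=\ell_i''$. The root mean square of a Gaussian is at most a constant times its mean absolute value. Hence $\mathbb E|\ell_i'(f')-\ell_i'(f)|\lesssim\mathbb E|f'-f|+\mathsf n$. ∎

*Proof of Lemma A.4.* Convexity gives $\ell_i(f')\ge\ell_i(f)+\ell_i'(f)(f'-f)$. By (2), $|\ell_i'(f)|\lesssim\mu_i(u)$ with overwhelming probability. By (4), the data term of $J$ falls below its tangent plane by at most
$$C\Lambda^CM(u)m^{-1/2}|u'-u|^2+\mathsf n\le\tfrac1{10}|u'-u|^2+\mathsf n .$$
Adding the strongly convex KL term proves (6).

Lemma A.2(3) shows that $M$ changes by at most a constant factor on the ball about $u$. It also bounds the first three directional derivatives of $J$ there by $C\Lambda^CN$. Apply (6) with $u'=u+e/m$, where $|e|=1$. Taylor's theorem gives
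$$\partial_e^2J(u)\ge\tfrac34-C\Lambda^CN/m-\mathsf n\ge\tfrac12 .$$

For the last bound, take $\theta'=\Pi\theta$. The contribution of one example to $\partial_eJ-\partial_eJ^\circ$ is $\lambda^{-1}$ times the expectation of
$$\ell_i'(f)\big[\langle\nabla f,v-\Pi v\rangle+\langle\nabla f-\nabla f',\Pi v\rangle\big]+\big(\ell_i'(f)-\ell_i'(f')\big)\langle\nabla f',\Pi v\rangle .$$
The first inner product is at most $|b_{k+1}||v||h_{k,r}|/\sqrt m\lesssim m^{-1/2}$. Lemma A.3 controls the other two terms. Summing over examples proves (7). ∎

### A.3 Step 3. Training remains diffuse

The weights *incident* to a hidden neuron are its incoming and outgoing weights.

**Lemma A.5.** *Fix a neuron $(l,r)$. Let $u^\circ\in\mathcal R$ depend only on the non-incident entries of $\theta^{\rm init}$ and vanish on all incident coordinates. Then, in the full network with weights $\theta_{u^\circ}$, this neuron satisfies (3) with overwhelming joint probability.*

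*Proof.* The incident weights are i.i.d. $\mathcal N(0,\omega^2)$ and independent of all other weights. Given the preceding layer, $z_{l,r}$ is centered Gaussian, with bounded variance outside a negligible event. Thus $|h_{l,r}|\le C\Lambda$ with overwhelming probability.

Next condition on the non-incident initialization and on all weights outside layer $l+1$. By Lemma A.1, we may assume that $c\le|h_l|/\sqrt m\le C$, that $|h_{l,r}|\le C\Lambda$, and that the weight matrices above layer $l+1$ have norm at most $C\sqrt m$. If $w$ is the outgoing column, then
$$z_{l+1}=\bar z+\beta w+\zeta,\qquad\beta=h_{l,r}/\sqrt m .$$
Here $\bar z$ is fixed. The vector $\zeta$ is independent of $w$ and has independent centered Gaussian coordinates with variances $\varsigma_p^2\in[c,C]$.

Condition further on $z_{l+1}$. This fixes $b_{l+1}$, which has norm at most $C$. The $w_p$ remain independent Gaussians, with variances at most $\omega^2$ and means
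$$\frac{\beta\omega^2(z_{l+1,p}-\bar z_p)}{\beta^2\omega^2+\varsigma_p^2}.$$
With overwhelming probability $|z_{l+1}-\bar z|\le C\sqrt m$, so this mean vector has norm at most $C\Lambda$. Therefore $\sqrt m\,g_{l,r}=\langle w,b_{l+1}\rangle$ is conditionally Gaussian, with mean of size at most $C\Lambda$ and variance at most $C$. ∎

*Proof of Theorem 4.1.* For each hidden neuron, let $u_t^\circ$ be gradient descent on $J^\circ$ from zero, stopped before it would leave $\mathcal R$. The data term of $J^\circ$ does not involve the incident weights. Hence $u_t^\circ$ satisfies the hypotheses of Lemma A.5.

Put $T=m^2$. By Markov's inequality and a union bound, with overwhelming probability over the initialization, each neuron violates (3) with negligible $Q_{u_t^\circ}$-probability, for all inputs and all $t\le T$. Fix such an initialization that also satisfies Lemma A.1.

We prove by induction that
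$$J(u_t)\le J(0),\qquad |u_t-u_t^\circ|\le\rho\ \text{ for every neuron}.\tag{11}$$
Here $\rho=C\Lambda^CN/\sqrt m$, with constants large enough for the estimate below. Condition (1) ensures $\rho\le1/100$. The claim holds at $t=0$.

Assume (11) at time $t$. Every weight is incident to some hidden neuron, so $|u_t|_\infty\le\rho$. Also $|u_t|^2\le2J(0)\lesssim N$. Thus the ball of radius $1/5$ about $u_t$ lies in $\mathcal R$.

Let $B_t$ be the concentric ball of radius $1/20$. Every point of $B_t$ is within $1/10$ of every $u_t^\circ$, so it is diffuse by Lemma A.2(1). Lemma A.2(3) gives $M\le C(N+J(0))$ on $B_t$. Lemma A.4 therefore applies throughout $B_t$, with constants independent of $t$.

By (1) and (7), the map $u\mapsto u-\eta\nabla J(u)$ is a $(1-\eta/2)$-contraction on $B_t$ and moves points by at most $1/100$. Our choice of $\rho$ gives $|\nabla J-\nabla J^\circ|\le\rho/2$ there. Consequently
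$$|u_{t+1}-u_{t+1}^\circ|\le(1-\eta/2)\rho+\eta\rho/2=\rho .$$
Both new points lie in $B_t$, so no comparison run is stopped. The descent lemma gives $J(u_{t+1})\le J(u_t)$, completing the induction.

Successive steps contract, so $|\nabla J(u_T)|\le e^{-m/2}|\nabla J(0)|$. The gradient map sends the ball of radius $2|\nabla J(u_T)|$ about $u_T$ into itself. The iterates thus converge to a stationary point $u^*$ in this ball, and $|u^*|_\infty\lesssim N/\sqrt m$. Summing the step lengths gives
$$|u_t-u^*|\le2(1-\eta/2)^t|\nabla J(0)|\le\sqrt m\,(1-\eta/2)^t .$$

Now suppose that $J(u')\le J(u^*)$. Then $|u'|^2\le2J(0)$, so (6) applies at $u^*$ and shows that $|u'-u^*|$ is negligible. Hence $u'\in B_T$, where $J$ is strongly convex, and $u'=u^*$. This proves parts 1 and 2.

With gradient errors, the distance $d_t$ from the exact iterate satisfies $d_{t+1}\le(1-\eta/2)d_t+\eta\varepsilon$ while the perturbed iterate lies in $B_{\min(t,T)}$. Induction gives $d_t\le2\varepsilon$, which keeps it in that ball. ∎

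*Proof of Corollary 4.2.* Run the preceding argument on $S_1$, retaining the inputs of $S_2$ with zero loss. It gives $|\tilde u|_\infty\le\rho$, $|\tilde u|^2\lesssim N$ and $|\tilde u-\tilde u^\circ|\le\rho$.

Continue each comparison run on $S_2$, starting at $\tilde u^\circ$ and using prior $Q_{\tilde u^\circ}$. It still satisfies Lemma A.5. The new regularizer is $0.98$-strongly convex, which suffices for (6). Its gradient has coordinates
$$(a_j-\tilde a_j)/\tilde s_j^2,\qquad s_j/\tilde s_j^2-1/s_j .$$
On the balls used above, this gradient is $C$-Lipschitz in $\tilde u$. The last bound in (7) therefore increases by at most $C\rho$. The condition on $\tilde J(\tilde u)$ gives $M\lesssim N$ and $|u|^2\lesssim N$ on the sublevel set. The same induction now applies, with a larger radius that is still $\lesssim N/\sqrt m$. ∎

## B Proof of Theorem 4.3

In this appendix, $\Lambda=\log n$, and negligible means at most $Ce^{-c\log^2n}$. Let $\Gamma=\Lambda^2$, and let $K$ be the power of two in $[\Lambda^2,2\Lambda^2)$. The data consist of $n/(2K)$ copies of each example
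$$x_j=2^{-1/2}\big(\cos(\pi j/K),\,\sin(\pi j/K),\,1\big),\qquad y_j=(-1)^j,\qquad0\le j<2K .$$

### B.1 The prior is almost a local minimum

Write the total loss as $n-F+E$, where
$$F=\Gamma^{-1}\sum_iy_if(x_i),\qquad E=\sum_i(y_if(x_i)/\Gamma-1)_+ .$$
Under the joint prior, each output has bounded moments of every fixed order and exceeds $C\Lambda$ in absolute value with negligible probability. Thus $\|F\|_{L^2}\le Cn$, and $\|E\|_{L^2}$ is negligible.

Rotate the first two columns of $W_1$ by the angle $\pi/K$. This preserves the joint prior and sends $F$ to $-F$. Polynomials in the weights of degree less than $K$ are spanned by eigenfunctions of this rotation, with eigenvalues $e^{i\pi k/K}$ for $|k|<K$. None of these equals $-1$. Hence $F$ is orthogonal to all such polynomials.

Put $p=\sigma^2/\omega^2$. A Hermite component of degree $j$ in $\theta_0$ places a fraction $\binom jkp^k(1-p)^{j-k}$ of its squared norm at degree $k$ in $\xi$. Let $F_{\rm low}$ be the part of $F$ of degree at most $pK/2$ in $\xi$. A binomial tail bound gives
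$$\mathbb E_{\rm joint}F_{\rm low}^2\le Cn^2e^{-pK/8}.$$
With overwhelming probability over the initialization, $F_{\rm low}$ and $E$ therefore have negligible $L^2(P)$ norms. We may also assume $\|f(x_i)\|_{L^4(P)}\le C\Lambda$ for all $i$.

For $|u|\le1/30$, define $u'$ by $a'=\sqrt2a$ and $s'^2-\mathbf 1=2(s^2-\mathbf 1)$. Then $|u'|\le1/10$. The Ornstein–Uhlenbeck operator with correlation $2^{-1/2}$ maps $dQ_{u'}/dP$ to $dQ_u/dP$. By Lemma A.2(1), the part of $dQ_u/dP$ above degree $pK/2$ has norm at most $C2^{-pK/4}$.

Pair the low and high degrees separately. The data term $\Phi(u)=J(u)-\mathrm{KL}(u)$ then satisfies
$$\sup_{|u|\le1/30}|\Phi(u)-n|\le\mathsf n .$$
Lemma A.2(1) and (2) bound its third directional derivatives by $Cn\Lambda$. Central differences with step $n^{-2}$ now give
$$|\nabla\Phi|\le n^{-2},\qquad\|\nabla^2\Phi\|\le1/2\qquad\text{for }|u|\le1/40 .$$
Thus $\frac12I\preceq\nabla^2J\preceq6I$ on this ball. For $\eta\le1/6$, the gradient map contracts the ball of radius $2n^{-2}$ into itself. Its fixed point is a strict local minimum with $J\ge n-\mathsf n$, proving part 1.

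### B.2 A posterior with KL divergence of order $\sqrt m$

Let $h_l^0(e)$ be the activations with weights $\omega\theta^{\rm init}$ on an input $e\in\{e_1,e_3\}$. Put $\varrho=\tau/\omega\in(0,1)$. Using the ReLU kernel of Cho & Saul (2009), define
$$\mathsf k(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{\pi},\qquad q_0(t)=t,\qquad q_{l+1}(t)=\mathsf k(\varrho q_l(t)).$$
Given the preceding layer, the pairs of preactivations under $\omega\theta^{\rm init}$ and $\theta_0$ are i.i.d. Gaussian. Apply Bernstein's inequality layer by layer to the two squared norms and the inner product. With overwhelming joint probability,
$$c_{l+1}^2\langle h_l^0(e),h_l(x_j)\rangle=(\omega^2/2)^lq_l(\langle e,x_j\rangle)+O(\Lambda/\sqrt m).$$

Take $l=L-2$, and set $t_j=q_l(\langle e_1,x_j\rangle)$. Since $\mathsf k'(t)=1-\arccos(t)/\pi\ge1/4$ on the relevant range, $t_0>\dots>t_K$ with gaps at least $c/K^2$. Also $t_{2K-j}=t_j$, and $\langle e_3,x_j\rangle$ is a positive constant. Rescaling $c_{L-1}h^0_{L-2}(e)$ therefore gives vectors $A,B$ of norm at most $C$, depending only on the initialization, such that
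$$c_{L-1}\langle A,h_{L-2}(x_j)\rangle=t_j+O(\Lambda/\sqrt m),\qquad c_{L-1}\langle B,h_{L-2}(x_j)\rangle=1+O(\Lambda/\sqrt m).$$

Piecewise linear interpolation gives a function $\Psi(t)=\sum_{r=0}^K\gamma_r(t-\beta_r)_+$ with
$$\Psi(t_j)=3\Gamma y_j,\qquad|\beta_r|\le2,\qquad|\gamma_r|\le C\Gamma K^2 .$$
Put $R=m^{1/4}$ and choose $K+1$ neurons in the last hidden layer. Shift the incoming mean of neuron $r$ by $R(A-\beta_rB)$ and its outgoing mean by $R\gamma_r$. Leave everything else at the prior. The KL cost is at most $\sqrt m\,\Lambda^C$.

With overwhelming probability, this neuron has preactivation $R(t_j-\beta_r)+O(\Lambda)$ and outgoing weight $R\gamma_r+O(\Lambda)$. It contributes $\gamma_r(t_j-\beta_r)_++O(\Lambda^C/R)$ to the output. All unchanged neurons together contribute $O(\Lambda)$. When $m$ exceeds a sufficiently large power of $\Lambda$, every margin is therefore at least $\Gamma$.

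Since $m\le n^2$, the exceptional event contributes negligible expected loss. Markov's inequality over the initialization proves part 2. ∎

## C Proofs of Theorems 4.5 and 4.6

We return to $\Lambda=\log m$ and put $\gamma=(N^2/m)^{1/4}$.

### C.1 Proof of Theorem 4.5

Define
$$J_{\rm lin}(u)=\frac1\lambda\sum_i\bar\ell_i(\langle\psi(x_i),u\rangle)+\frac12|a|^2+|s-\mathbf 1|^2 .$$
Its unconstrained minimizer $u^{\rm lin}$ has
$$a=\sum_i\alpha_i\psi^a(x_i),\qquad s-\mathbf 1=\tfrac12\sum_i\alpha_i\psi^s(x_i),\qquad\alpha_i=-\lambda^{-1}\bar\ell_i'(\langle\psi(x_i),u^{\rm lin}\rangle),$$
where $\bar\ell_i'$ denotes a suitable subgradient. Substitution gives $\min J_{\rm lin}=N\mathcal P\le J(0)$.

The inequality $|\bar\ell_i'|\le\bar\ell_i+H$ implies $\sum_i|\alpha_i|\lesssim N$. Since the prior is diffuse, $|\psi(x_i)|_\infty\lesssim m^{-1/2}$. Thus both $u^*$ and $u^{\rm lin}$ satisfy
$$|u|^2\lesssim N,\qquad|u|_\infty\lesssim\gamma^2 .$$

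Fix either point and a training input. Put $X=\langle\nabla f(\theta_0),\theta_u-\theta_0\rangle$, so that $\mathbb EX=\langle\psi,u\rangle$. For $1\le t\le1/\gamma$, condition (1) gives $tu\in\mathcal R$. By (4),
$$\mathbb E|f(\theta_{tu})-f(\theta_0)-tX|\lesssim t^2\gamma^2 .$$
Both outputs have bounded variance by Lemma A.1. Taking $t=1/\gamma$ and centering therefore gives $\mathbb E|X-\mathbb EX|\lesssim\gamma$. Taking $t=1$ now yields
$$\mathbb E|f(\theta_u)-f(\theta_0)-\langle\psi,u\rangle|\lesssim\gamma.\tag{12}$$

With overwhelming probability, both $f(\theta_u)$ and $f(\theta_0)+\langle\psi,u\rangle$ are within $C\Lambda$ of $\mathbb Ef(\theta_u)$. By (2), their expected losses differ by $\lesssim\gamma\mu_i(u)$. The two regularizers differ by at most $C|u|_\infty|u|^2\lesssim\gamma^2N$. Hence
$$|J(u)-J_{\rm lin}(u)|\lesssim\gamma\,(N+J(u)).$$
Under (1), the full coefficient on the right is at most $1/2$, so $J(u)\lesssim N$ at both points. Comparing the two minima proves the theorem. It also gives
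$$J_{\rm lin}(u^*)-J_{\rm lin}(u^{\rm lin})\lesssim\gamma N.\tag{13}$$
∎

### C.2 Proof of Theorem 4.6

Include an independent test point $(x,y)$ as an additional example with zero loss. This leaves $J$ unchanged and shows that (12) holds at $x$ with overwhelming probability.

Call an input typical if the bounds in Lemma A.1 and its proof hold for it. At a typical input, $|\psi(x)|\le C$ by Lemma A.2(2), and $|y-\bar f(x)|\lesssim1$. The prior output is conditionally Gaussian with variance at least $c$ outside a negligible event. Thus
$$|\mathsf p(x,y;t)-\mathsf p(x,y;t')|\le C|t-t'|+\mathsf n.\tag{14}$$
At atypical inputs, replace $\psi$, the residual and $\mathsf p$ by zero. This affects the final expectation negligibly.

**Comparison with kernel regression.** Put $\hat g(x)=\langle\psi(x),u^{\rm lin}\rangle$, which is the kernel ridge predictor of the residuals. For a function $g$, write $\mathcal E(g)=\mathbb E_{x,y}\mathsf p(x,y;g(x))$. By (12) and Markov's inequality at level $\sqrt\gamma$, the error of $Q_{u^*}$ at $(x,y)$ differs from $\mathsf p(x,y;\langle\psi(x),u^*\rangle)$ by $\lesssim\sqrt\gamma$.

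We use the following covariance bound (Rudi et al., 2015, Proposition 8). For i.i.d. vectors $\psi_i$ of norm at most $B$, with probability at least $1-\delta$,
$$n\,\mathbb E\psi\psi^\top\preceq2\sum_i\psi_i\psi_i^\top+CB^2\log(2n/\delta)\,I .$$
The function $J_{\rm lin}$ is quadratic, with Hessian at least $I+\lambda^{-1}\sum_i\psi(x_i)\psi(x_i)^\top$. Taking $\delta=e^{-\Lambda^2}$ and using (13) gives $\mathbb E_x\langle\psi(x),u^*-u^{\rm lin}\rangle^2\lesssim\gamma$. By (14),
$$\mathbb E|\mathrm{Err}(Q_{u^*})-\mathcal E(\hat g)|\lesssim\sqrt\gamma.\tag{15}$$

**Stability.** Superscripts denote deleted examples. Put $\alpha=Gr$. Block inversion gives $r_i-\hat g^{-i}(x_i)=\alpha_i/G_{ii}$, so $\widehat{\mathrm{Err}}$ is the leave-one-out estimate of $\mathcal E(\hat g)$.

For $I=\{i,j\}$, the two residuals of $\hat g^{-ij}$ are $(\epsilon_i,\epsilon_j)^\top=(G_{II})^{-1}\alpha_I$. Consequently
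$$\hat g^{-ij}(x_i)-\hat g^{-i}(x_i)=G_{ij}\epsilon_j/G_{ii}.$$
Both $1/G_{ii}$ and $\|(G_{II})^{-1}\|$ are bounded, since they are Schur complements in $\Theta+\lambda I$. Therefore
$$\sum_{i\ne j}\big(\hat g^{-ij}(x_i)-\hat g^{-i}(x_i)\big)^2\le C\sum_{i,j}G_{ij}^2(\alpha_i^2+\alpha_j^2)\le C\lambda^{-4}|r|^2\lesssim n .$$
By exchangeability, each summand has expectation $\lesssim1/n$. The same calculation with $n+1$ examples gives $\mathbb E|\mathcal E(\hat g^{-i})-\mathcal E(\hat g)|\lesssim n^{-1/2}$.

**Variance.** We finish with the classical leave-one-out covariance argument (cf. Rogers & Wagner, 1978). Put
$$Z_i=\mathsf p(x_i,y_i;\hat g^{-i}(x_i))-\mathcal E(\hat g^{-i}),$$
and define $Z_{ij}$ in the same way with $\hat g^{-ij}$. Both have mean zero over example $i$, and $Z_{ij}$ does not depend on example $j$. For $i\ne j$, stability and (14) give
$$\mathbb EZ_iZ_j=\mathbb E(Z_i-Z_{ij})(Z_j-Z_{ji})\lesssim1/n .$$
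Since $|Z_i|\le1$, it follows that $\mathbb E|\widehat{\mathrm{Err}}-\mathcal E(\hat g)|\lesssim n^{-1/2}$. Combining this with (15) proves the theorem. ∎
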